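# Revisits Defeat Reward Poisoning: Minimax Rates for Adversarially-Robust TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy evaluation with $K$ linear features from one Markovian trajectory of length $T$, when each reward is replaced by an adversary with probability $\epsilon$. Let $\omega$ be the smallest eigenvalue of the feature covariance, $\bar r$ a bound on the mean rewards, and $\rho^2$ a bound on their variance. Maity and Mitra (2025a) bounded the mean-square cost of corruption by $O\big(\epsilon K\max\{1,\bar r,\rho\}^2/(\omega^2(1-\gamma)^2)\big)$. We show that on $m$ states the minimax cost is, up to constant factors,

$$\frac{1}{\omega(1-\gamma)^2}\Big[\epsilon\rho^2+\epsilon^2\bar r^2\min\{1,x,x^2/\omega\}\Big],\qquad x=\frac{m}{T\log T}.$$

Our algorithm, `Revisit-TD`, attains this cost together with the minimax statistical error. It compares rewards across repeated visits to a state, and no method that sees only features and rewards can match it. If the adversary can see the future of the trajectory, the minimax rate is given by the same formula with $x=m/T$.

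## 1 Introduction

Temporal difference (TD) learning (Sutton, 1988) estimates the value of a policy from the rewards seen along a trajectory. With linear features and clean rewards, its limit and its finite-time behavior are well understood (Tsitsiklis and Van Roy, 1997; Bhandari et al., 2018). Maity and Mitra (2025a) considered heavy-tailed rewards under Huber contamination. Their algorithm `Robust-TD` satisfies

$$\mathbb E\|\theta_T-\theta^*\|^2\le\frac{K}{\omega^2(1-\gamma)^2}\Big[\tilde O\Big(\frac{\bar\tau_{mix}\sigma^2}{T}\Big)+O(\epsilon\sigma_1^2)\Big].\tag{1}$$

Here $\sigma_1=\max\{1,\bar r,\rho\}$, $\sigma\ge\max\{\sigma_1,\|\theta^*\|\}$, and $\bar\tau_{mix}$ is at least the mixing time. They also proved a lower bound of order $\epsilon\rho^2/(1-\gamma)^2$.

**Motivation.** These bounds differ in the dimension $K$, the conditioning $\omega$, and the reward range $\bar r$. Maity and Mitra leave open the dependence on $\omega$, as well as lower bounds that reflect Markov sampling. The role of $\bar r$ turns out to be the most delicate. Where a state is visited often, its rewards can be checked against one another and the range is irrelevant. Function approximation, however, is meant for problems in which most states are rarely visited. This leads to our question:

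*What is the minimax price of reward contamination when the state space may be as large as the trajectory, or larger?*

**Our Contributions.**

- **A barrier for existing methods.** Any algorithm that sees states only through their features has error at least of order $\epsilon^2\bar r^2/(\omega(1-\gamma)^2)$ at every sample size, even with noiseless rewards (Theorem 1).
- **A sharper convergence result.** Theorem 2 improves the statistical term of (1) by a factor $1/\omega$ and removes its logarithms. It improves the corruption term by at least $K/\omega$, and the part involving $\bar r$ vanishes once $T\log T\gg m$. It allows any corruption level bounded away from $1/2$, whereas the proof of (1) uses $\epsilon\le1/192$.
- **Matching lower bounds.** Theorem 3 matches every term up to constants under Markov sampling. It also shows that an adversary gains nothing in rate from seeing the past, while seeing the future replaces $T\log T$ by $T$.

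**Related Work.** To our knowledge, (1) is the best published guarantee in this model. For tabular Q-learning, Maity and Mitra (2025b, 2026) obtain reward-corruption terms free of $\bar r$, and the later one is optimal. Both results require every state to be visited many times. Cayci and Eryilmaz (2023) treat heavy tails without corruption, and Liu et al. (2023) study online inference for policy evaluation with outliers. Chen et al. (2020) use the random location of Huber corruptions to obtain dimension-free errors in linear regression. Our mean rewards need not be close to linear in the features. For clean data, see Mou et al. (2022) and Li et al. (2023).

We borrow several tools. The final step of our algorithm is least-squares TD (Bradtke and Barto, 1996), analyzed pathwise in the spirit of Lazaric et al. (2012). The gain from $T$ to $T\log T$ through Chebyshev polynomials, and its converse through moment matching, come from the estimation of functionals of discrete distributions (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2019). Zeng et al. (2024) prove a lower bound of similar form for treatment effects. Our telescoping weights resemble those of Rhee and Glynn (2015). What is new here is an extrapolation that remains valid against an adaptive adversary and loses no mixing-time factor in the bias.

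## 2 Model and Problem Formulation

**The Policy Evaluation Problem.** A fixed policy induces an irreducible, aperiodic Markov chain on at most $m$ states, with kernel $P$ and stationary law $\pi$. As in Maity and Mitra (2025a), $s_0\sim\pi$. Let $d_{mix}(t)=\max_s\|P^t(s,\cdot)-\pi\|_{TV}$, and let $\tau$ be a positive integer with $d_{mix}(\tau)\le1/4$. The reward at $s$ has mean $R(s)\in[-\bar r,\bar r]$ and variance at most $\rho^2$. The discount factor is $\gamma\in(0,1)$.

**Linear Function Approximation.** The features $\phi(s)\in\mathbb R^K$ satisfy $\|\phi(s)\|\le1$ and $\Sigma=\mathbb E_\pi[\phi\phi^\top]\succeq\omega I$. In particular $K\omega\le1$. The target is the TD fixed point $\theta^*$. Writing $V^*(s)=\langle\phi(s),\theta^*\rangle$ and $\delta=R+\gamma PV^*-V^*$, it is defined by $\mathbb E_\pi[\phi\,\delta]=0$. Let $\nu$ satisfy

$$\tau\,\delta(s)^2+\operatorname{Var}(V^*(s_1)\mid s_0=s)\le\nu^2\quad\text{for all }s.$$

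One can always take $\nu^2=10\tau\max\{\bar r,\|\theta^*\|\}^2$.

**The Corrupted Reward Model.** The learner observes $(s_t,s_{t+1},\tilde r_t)$ for $0\le t<T$. We index the randomness by visits. If $t$ is the $i$-th visit to $s$, the clean reward is $r_t=R(s)+\xi_{s,i}$. The learner sees $\tilde r_t=r_t$ unless a Bernoulli($\epsilon$) variable $Z_{s,i}$ equals one, in which case the adversary chooses $\tilde r_t$. All entries of the arrays $\xi,Z$ are independent of each other and of the trajectory.

The adversary knows the model and may use private randomness. We distinguish three types.

- A *static* adversary samples from a fixed law $\mathcal Q(\cdot|s_t)$.
- A *causal* adversary may use $s_0,\dots,s_{t+1}$ and both arrays.
- A *clairvoyant* adversary may use the whole trajectory and both arrays.

The state- and time-dependent adversary of Maity and Mitra lies between the first two.

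We fix $\epsilon_0<1/2$ and assume $0<\epsilon\le\epsilon_0$. Since the adversary may leave rewards unchanged, $\epsilon$ can be any upper bound on the true corruption level. The positive constants $c,C,C_0$ depend only on $\epsilon_0$.

**Technical Challenges.** When $m\gtrsim T$, many rewards come from states that are never seen again, so their bias must be inferred from states that are. This requires large signed weights. An adversary who can predict those signs can amplify its attack. In addition, the usual subsampling of the chain would cost a factor $\tau\log T$ and erase the gain.

## 3 Motivation: A Barrier for State-Blind Algorithms

Call an estimator *state-blind* if it uses the data only through the sequences $\phi(s_t)$ and $\tilde r_t$. Examples are TD(0), its clipped variants, and `Robust-TD`.

**Theorem 1 (State-Blind Barrier).** *There are two instances with $m=2$, $K=\tau=1$, $\rho=0$ and static adversaries such that, for every $T$, every state-blind estimator has mean-square error at least $\epsilon^2\bar r^2/(4\omega(1-\gamma)^2)$ on one of them.*

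*Proof.* Draw states independently from $(1-\epsilon,\epsilon)$ and let $\phi\equiv\sqrt\omega$. In the first instance $R=(0,\bar r)$ and there is no attack. In the second, $R=0$ and the adversary reports $\bar r$. Features and observed rewards have the same law in both, while the values of $\theta^*$ differ by $\epsilon\bar r/(\sqrt\omega(1-\gamma))$. ∎

## 4 Robust Estimation from Repeated Visits

This section gives two building blocks, proved in Appendix B.

**Local Clipping.** Let $h=\rho/\sqrt{\epsilon(1-2\epsilon)}$. Let $c_{s,N}$ be a median of the first $N$ rewards observed at $s$, projected onto $[-\bar r,\bar r]$. Write $\mathrm{clip}_{s,N}$ for projection onto $[c_{s,N}-2h,\,c_{s,N}+2h]$. For the analysis, define

$$O_{s,i}=\mathbf 1\{Z_{s,i}=1\text{ or }|\xi_{s,i}|>h\},\quad\zeta_{s,i}=(3h+|\xi_{s,i}|)O_{s,i},\quad I_{s,N}=\mathbf 1\Big\{\sum_{i\le N}O_{s,i}\ge\frac N2\Big\}.$$

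**Lemma 1 (Clipping Error).** *If $t$ is the $i$-th visit to $s$, then for every adversary,*

$$|\mathrm{clip}_{s,N}(\tilde r_t)-r_t|\le\zeta_{s,i}+2\bar rI_{s,N}.$$

*Moreover, $\mathbb E\zeta_{s,i}\le C\rho\sqrt\epsilon$, $\mathbb E\zeta_{s,i}^2\le C\rho^2$, and $\mathbb EI_{s,N}\le C\epsilon e^{-cN}$.*

**Transfer Coefficients.** Each extra visit shrinks the bound involving $\bar r$ geometrically. We therefore want a coefficient that is zero when no extra visit occurs, yet has mean close to one even when a visit is unlikely.

Let $d$ be odd, let $N\ge d$, and let $\mathsf T_d$ be the Chebyshev polynomial of the first kind. Write

$$F(y)=\frac{\mathsf T_d(\sqrt y)^2}{d^2y}=\sum_{i<d}f_iy^i.$$

Put $\beta_i=f_i\,(N/(4d))^i/\binom Ni$ for $i<d$ and $\beta_i=0$ otherwise. For $0\le j,j'\le N$, define

$$g(j')=\frac{N-j'}{N(j'+1)}(1-\beta_{j'+1}),\qquad U_{N,d}(j,j')=\mathbf 1\{j\ge1\}+\mathbf 1\{j=1\}\,g(j').$$

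**Lemma 2 (Transfer Coefficients).** *Both $|U_{N,d}|$ and $|1-U_{N,d}|$ are at most $e^{3d}$. If $J,J'$ are independent Binomial$(N,p)$ variables with $p>0$, then*

$$\mathbb E[U_{N,d}(J,J')\mid J]\ge0,\qquad0\le1-\mathbb EU_{N,d}(J,J')\le\min\Big\{1,\frac4{dNp}\Big\}.$$

The indicator $\mathbf 1\{J\ge1\}$ has mean near one only if $Np\gg1$. For $U_{N,d}$ it suffices that $Np\gg1/d$.

## 5 The `Revisit-TD` Algorithm

The algorithm has an integer depth $L\ge0$. Let $n=\lfloor T/2\rfloor$, and let $N_s$ count the visits to $s$ at times $t<n$. Call $s$ *frequent* if $N_s>L$ and *rare* if $1\le N_s\le L$. When $L=0$ there are no rare states, and the next two constructions are skipped.

**Blocks.** Let $\ell=\tau\lceil4\log_2T\rceil$ and $B=\lfloor n/(2\ell)\rfloor$. For $1\le j\le B$, block $j$ consists of the states at times $n+(2j-1)\ell,\dots,n+2j\ell-1$. Assign consecutive blocks to groups in the temporal order

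$$G_1,\dots,G_L,\;G_1',\dots,G_L',\qquad|G_k|=|G'_k|=n_k=\lfloor B/(4k^2)\rfloor.$$

**Weights.** Let $J_{s,k}$ and $J'_{s,k}$ count the blocks of $G_k$ and $G_k'$ that contain $s$. Let $d_k$ be the least odd integer with $d_k\ge L/k^2$. Set $U_{s,k}=U_{n_k,d_k}(J_{s,k},J'_{s,k})$ for $1\le k\le L$, set $U_{s,L+1}=0$, and define

$$W_{s,k}=U_{s,1}\cdots U_{s,k}\,(1-U_{s,k+1}),\qquad0\le k\le L.$$

These weights sum to one. If $W_{s,k}\ne0$, then $s$ has been visited at least $N_s+k$ times by the end of $G_k$.

> **Algorithm 1: `Revisit-TD`**
>
> 1. For $t<n$ with $s=s_t$ frequent, set $\hat r_t=\mathrm{clip}_{s,N_s}(\tilde r_t)$.
> 2. For $t<n$ with $s=s_t$ rare, set $\hat r_t=\sum_{k:\,W_{s,k}\ne0}W_{s,k}\,\mathrm{clip}_{s,N_s+k}(\tilde r_t)$.
> 3. Form $\hat A=\frac1n\sum_{t<n}\phi(s_t)(\phi(s_t)-\gamma\phi(s_{t+1}))^\top$ and $\hat b=\frac1n\sum_{t<n}\phi(s_t)\hat r_t$.
> 4. Output $\hat\theta$, the projection of $\hat A^{-1}\hat b$ onto $\{\|\theta\|\le\bar rT\}$. Output $0$ if $\hat A$ is singular.

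The vector $\hat A^{-1}\hat b$ is the fixed point of batch TD(0) on the cleaned rewards. Like `Robust-TD`, the algorithm keeps its past observations. It stores nothing for unvisited states. With $L=0$ it needs neither $\tau$ nor $\omega$.

## 6 Main Results

Let $\Psi(x)=\min\{1,x,x^2/\omega\}$ and

$$\mathcal E(x)=\frac1{\omega(1-\gamma)^2}\left[\frac{K(\rho^2+\bar r^2+\nu^2)}T+\epsilon\rho^2+\epsilon^2\bar r^2\,\Psi(x)\right].$$

**Theorem 2 (Performance of `Revisit-TD`).** *Suppose $T\ge C_0\,\omega^{-1}\big(\tau\log^2T+(1-\gamma)^{-1}\big)$.*

*(a) With $L=0$, against every clairvoyant adversary,*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\,\mathcal E\Big(\frac mT\Big).$$

*(b) Suppose also that $T\ge(\tau/\omega)^5$. Take $L=\lceil(\log T)/300\rceil$ if $\rho^2\le\epsilon\bar r^2$, and $L=0$ otherwise. Against every causal adversary,*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\,\mathcal E\Big(\frac m{T\log T}\Big).$$

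**Lower Bound Analysis.** Fix $m,K,\omega,\tau,\gamma,\bar r,\rho,\epsilon$ and put $\nu^2=6\tau\bar r^2$. Consider all instances of Section 2 with these parameters. Let $\mathfrak R_{stat}$, $\mathfrak R_{caus}$ and $\mathfrak R_{clair}$ be the minimax mean-square errors over this class against the three types of adversary. Estimators may know the features and all the parameters.

**Theorem 3 (Lower Bound).** *Suppose $K\omega\le1/2$, $m\ge4K$, $\tau\ge2/(1-\gamma)$, $T\ge\tau/\omega$, and $\rho^2\max\{\epsilon,K/T\}\le\bar r^2$. Then*

$$\mathfrak R_{stat}\ge c\,\mathcal E\Big(\frac m{T\log T}\Big),\qquad\mathfrak R_{clair}\ge c\,\mathcal E\Big(\frac mT\Big).$$

**Discussion.** When the hypotheses of both theorems hold,

$$\mathfrak R_{stat}\asymp\mathfrak R_{caus}\asymp\mathcal E\big(m/(T\log T)\big),\qquad\mathfrak R_{clair}\asymp\mathcal E(m/T).$$

The price of corruption thus scales as $1/\omega$ and carries no factor of $K$. Consider noiseless rewards, and let $m,T$ grow with the other parameters fixed. Uniformly consistent estimation is then possible exactly when $m=o(T\log T)$ against a causal adversary, and exactly when $m=o(T)$ against a clairvoyant one. By Theorem 1, state-blind methods are inconsistent already for $m=2$.

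Part (a) alone improves both terms of (1). Its sample-size condition costs little in this comparison. The bound (1) already assumes $T\gtrsim\omega^{-2}(1-\gamma)^{-2}$. For $T\lesssim\tau\log^2T/\omega$, it is no better, up to logarithms, than the error of the zero estimator.

**Proof Sketch for Theorem 2.** The problem reduces to bounding a feature-weighted sum of cleaning errors. For frequent states, Lemma 1 dominates these errors by variables the adversary cannot influence. For rare states, the error at level $k$ is fixed by the end of $G_k$. At that moment the conditional mean of $W_{s,k}$ is nonnegative, so a causal adversary cannot exploit its sign. The expected weight left at level $k<L$ is $O((k+1)^4/(LBp_s))$, where $p_s$ is the probability that a block contains $s$. The state appears in the first half with probability $O(Bp_s)$. Each state therefore contributes bias $O(\epsilon\bar r/(nL))$ through the reward range, whatever the mixing time. Details are in Appendix C.

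**Proof Sketch for Theorem 3.** We group states into slowly mixing clusters, so that $\theta^*$ determines the mean reward of each cluster. Within a cluster we mix attacked states with honest states that look the same after one visit. Moment matching then hides the information in repeated visits. Details are in Appendix D.

## 7 Conclusion and Future Work

We determined the minimax error of linear policy evaluation under Huber-contaminated rewards, including its dependence on the number of states and on what the adversary can see. Three limitations remain. The lower bound assumes $\tau\ge2/(1-\gamma)$, and faster chains may permit better rates. The constants and the exponent $5$ in Theorem 2(b) are not optimized, so the logarithmic gain is of theoretical interest. Finally, we do not know how much memory is needed to benefit from revisits.

## Appendix A: Useful Results

**(F1) Mixing.** We have $d_{mix}(t)\le2^{-\lfloor t/\tau\rfloor}$ (Levin and Peres, 2017), so $d_{mix}(\ell)\le T^{-4}$. The operator $P^t-\mathbf 1\pi^\top$ has norm at most $2$ on $L^1(\pi)$ and at most $2d_{mix}(t)$ on $L^\infty$. By interpolation, its $L^2(\pi)$ norm is at most $2\sqrt{d_{mix}(t)}$. Summing covariances, every vector-valued $f$ with $\mathbb E_\pi f=0$ satisfies

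$$\mathbb E\Big\|\sum_{t<n}f(s_t)\Big\|^2\le C\tau n\,\mathbb E_\pi\|f\|^2.$$

**(F2) Matrix Chernoff** (Tropp, 2012). Take $N$ i.i.d. positive semidefinite $K\times K$ matrices with mean $I$ and norm at most $1/\omega$. Their average lies between $I/2$ and $2I$, except with probability at most $2Ke^{-N\omega/8}$.

**(F3) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent centered real variables $Y_s$ and fixed vectors $\psi_s$,

$$\mathbb E\sup_{\|v\|\le1}\Big(\sum_sY_s|\langle v,\psi_s\rangle|\Big)^2\le16\sum_s\|\psi_s\|^2\,\mathbb EY_s^2.$$

**(F4) Efron–Stein.** Let $f$ be a Euclidean-space-valued function of independent inputs, and let $f^{(j)}$ be its value after input $j$ is resampled. Then $\mathbb E\|f-\mathbb Ef\|^2\le\frac12\sum_j\mathbb E\|f-f^{(j)}\|^2$.

**(F5) Assouad** (Tsybakov, 2009). Suppose laws indexed by $z\in\{\pm1\}^K$ have KL divergence at most $1/2$ whenever their indices differ in one coordinate. Then every estimator satisfies $\max_z\mathbb E_z\|\hat z-z\|^2\ge K/4$.

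## Appendix B: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** If $I_{s,N}=0$, more than half of the $N$ observations lie within $h$ of $R(s)$, and hence so does $c_{s,N}$. In all cases $|c_{s,N}-R(s)|\le2\bar r$. Thus

$$|c_{s,N}-R(s)|\le h+2\bar rI_{s,N}.$$

If $O_{s,i}=0$, then $\tilde r_t=r_t$ is within $2h+2\bar rI_{s,N}$ of $c_{s,N}$, so clipping moves it by at most $2\bar rI_{s,N}$. If $O_{s,i}=1$, the error is at most $2h+|c_{s,N}-R(s)|+|\xi_{s,i}|$. This proves the first claim.

Chebyshev's inequality gives $\mathbb EO_{s,i}\le\epsilon':=2\epsilon(1-\epsilon)<1/2$. Hence $\mathbb E\zeta_{s,i}^2\le18h^2\epsilon'+2\rho^2\le C\rho^2$. Cauchy–Schwarz then gives $\mathbb E\zeta_{s,i}\le C\rho\sqrt\epsilon$.

Finally, $\mathbb EI_{s,1}\le2\epsilon$. For $N\ge2$, Chernoff's bound gives $\mathbb EI_{s,N}\le\kappa^{N/2}$, where $\kappa=4\epsilon'(1-\epsilon')$. The last claim follows because $\kappa\le\min\{8\epsilon,\,1-(1-2\epsilon_0)^4\}$. ∎

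**Proof of Lemma 2.** By the Chebyshev recursion, the absolute coefficients of $\mathsf T_d$ sum to at most $3^d$. Since $\binom Ni\ge(N/i)^i$, we get $|\beta_i|\le|f_i|\le9^d$. This gives the uniform bounds.

If $p=1$, then $U_{N,d}(J,J')=1$ and we are done. Otherwise put $y=Np/(4d(1-p))$ and

$$H=\mathbb E\beta_J=(1-p)^NF(y).$$

For $y\le1$, oddness of $d$ gives $|\mathsf T_d(\sqrt y)|\le\min\{1,d\sqrt y\}$. For $y>1$, since $N\ge d$,

$$\mathsf T_d(\sqrt y)^2\le(4y)^d\le(1+4dy/N)^N=(1-p)^{-N}.$$

In both cases $0\le H\le\min\{1,1/(d^2y)\}\le\min\{1,4/(dNp)\}$.

Using $\beta_0=1$ and $\binom Nj\frac{N-j}{j+1}=\binom N{j+1}$, we find

$$\mathbb Eg(J')=\frac{1-p}{Np}(1-H)\ge0.$$

This proves the conditional positivity. Multiplying by $\mathbb P(J=1)=Np(1-p)^{N-1}$ gives $1-\mathbb EU_{N,d}(J,J')=(1-p)^NH$, which proves the remaining bound. ∎

## Appendix C: Convergence Analysis for `Revisit-TD`: Proof of Theorem 2

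Write $\psi_s=\Sigma^{-1/2}\phi(s)$, so that $\|\psi_s\|^2\le1/\omega$ and $\mathbb E_\pi\|\psi\|^2=K$. Let $\mathbf s=(s_0,\dots,s_n)$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Put

$$u=\min\Big\{1,\frac m{n(L+1)}\Big\}.$$

**Step 1. Reduction to the cleaning error.** Let $\hat\Sigma=\frac1n\sum_{t<n}\phi(s_t)\phi(s_t)^\top$ and $\mathcal G=\{\Sigma/2\preceq\hat\Sigma\preceq2\Sigma\}$. Split the times $t<n$ into residue classes modulo $\ell$, and couple each class with an i.i.d. sample. By (F1) and (F2), for $C_0$ large,

$$\mathbb P(\mathcal G^c)\le nT^{-4}+2K\ell e^{-\omega\lfloor n/\ell\rfloor/8}\le2T^{-3}.$$

The fixed-point equation gives $(1-\gamma)\|\Sigma^{1/2}\theta^*\|^2\le\bar r\|\Sigma^{1/2}\theta^*\|$. Hence $\|\theta^*\|\le\bar r/(\sqrt\omega(1-\gamma))\le\bar rT$. The final projection therefore cannot increase the error. Also, any event of probability $O(T^{-3})$ contributes only $O(\bar r^2/T)$ to the mean-square error.

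Apply $ab\le(a^2+b^2)/2$ to the cross terms in $\hat A$. On $\mathcal G$, for every $x$,

$$x^\top\hat Ax\ge(1-\gamma)x^\top\hat\Sigma x-\frac{\|x\|^2}{2n}\ge\frac{1-\gamma}4x^\top\Sigma x.$$

Taking $x=\hat A^{-1}\hat b-\theta^*$ shows that on $\mathcal G$,

$$\|\hat\theta-\theta^*\|\le\frac{4\|S_0+S\|}{\sqrt\omega(1-\gamma)},\tag{2}$$

where

$$S_0=\frac1n\sum_{t<n}\psi_{s_t}\big(r_t+\gamma V^*(s_{t+1})-V^*(s_t)\big),\qquad S=\frac1n\sum_{t<n}\psi_{s_t}(\hat r_t-r_t).$$

The bracket in $S_0$ is $\delta(s_t)$ plus a martingale difference with conditional variance at most $\rho^2+\nu^2$. Applying (F1) to $\psi\delta$ gives

$$\mathbb E\|S_0\|^2\le CK(\rho^2+\nu^2)/T.\tag{3}$$

Split $S=S_{freq}+S_{rare}$ according to the type of $s_t$.

**Step 2. Envelopes.** For a visited state $s$, define

$$X'_s=\frac1n\sum_{i\le N_s}\zeta_{s,i},\qquad X''_{s,k}=\frac{2\bar rN_s}nI_{s,N_s+k},\qquad X_{s,k}=X_s'+X''_{s,k}.$$

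These variables do not depend on the adversary's choices. Given $\mathbf s$, they are independent across states. By Lemma 1,

$$\mathbb E[X'_s|\mathbf s]\le C\rho\sqrt\epsilon\,\frac{N_s}n,\qquad\mathbb E[X''_{s,k}|\mathbf s]\le C\epsilon\bar r\,\frac{N_se^{-c(N_s+k)}}n.\tag{4}$$

For $x\ge0$, let $\mathcal N(x)=\sup_{\|v\|\le1}\sum_sx_s|\langle v,\psi_s\rangle|$. Then $\|\sum_s\psi_se_s\|\le\mathcal N(x)$ whenever $|e_s|\le x_s$ for all $s$.

For $z\in(0,1]$, let $\eta_z=\max\{z,\omega\}^{-1/2}$, so that $z\eta_z=\sqrt{\Psi(z)}$. Define the seminorm

$$\mathcal N_z(x)=\eta_z\Big|\sum_sx_s\Big|+\eta_z^{-1}\Big\|\sum_sx_s\psi_s\psi_s^\top\Big\|_{op}.$$

Since $|a|\le\eta_z+a^2/\eta_z$, we have $\mathcal N(x)\le\mathcal N_z(x)$ for $x\ge0$.

Suppose $0\le x_s\le N_s/n$ and $\mathcal G$ holds. The operator norm above is then at most $\min\{2,\sum_sx_s/\omega\}$. Using the first bound when $z>\omega$ and the second otherwise,

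$$\mathcal N_z(x)\le2\eta_z\Big(z+\sum_sx_s\Big).\tag{5}$$

**Step 3. Frequent states.** Let $X_s=X_{s,0}$ for frequent $s$, and $X_s=0$ otherwise. For every adversary, Lemma 1 gives $\|S_{freq}\|\le\mathcal N(X)$. By (4),

$$\mathbb E[X_s|\mathbf s]\le C\rho\sqrt\epsilon\,\frac{N_s}n+C\epsilon\bar r\,x_s,\qquad x_s=\frac1n\min\Big\{N_s,\frac1{L+1}\Big\}.$$

Here $\sum_sx_s\le u$. Applying (5) with $z=1$ and with $z=u$ gives, on $\mathcal G$,

$$\mathcal N(\mathbb E[X|\mathbf s])\le C\big(\rho\sqrt\epsilon+\epsilon\bar r\sqrt{\Psi(u)}\big).$$

Lemma 1 also gives $\operatorname{Var}(X_s|\mathbf s)\le CN_s(\rho^2+\bar r^2)/n^2$. Apply (F3) conditionally on $\mathbf s$, and use $\mathbb E\sum_sN_s\|\psi_s\|^2=nK$. This yields

$$\mathbb E\big[\|S_{freq}\|^2\mathbf 1_{\mathcal G}\big]\le C\Big[\frac{K(\rho^2+\bar r^2)}T+\epsilon\rho^2+\epsilon^2\bar r^2\Psi(u)\Big].\tag{6}$$

Note that $\Psi(ax)\le a^2\Psi(x)$ for $a\ge1$. With $L=0$, inequalities (2), (3) and (6) prove part (a). They also prove part (b) when $\rho^2>\epsilon\bar r^2$, because then $\epsilon^2\bar r^2\le\epsilon\rho^2$.

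From now on, the adversary is causal, $\rho^2\le\epsilon\bar r^2$, and $L=\lceil(\log T)/300\rceil$. Thus $\ell\le C\tau L$. Since $T\ge\max\{C_0,\tau^5\}$, we have $B\ge n/(4\ell)$ and $n_k\ge\max\{d_k,B/(8k^2)\}$. Since $\sum_kd_k\le4L$, Lemma 2 gives

$$|W_{s,k}|\le\Gamma:=e^{12L}.$$

**Step 4. Coupling the blocks.** Let $\mathcal F_j$ be generated by the states up to time $n+2j\ell$, both arrays, the adversary's private randomness, and $j$ independent auxiliary uniform variables.

Block $j$ starts $\ell$ steps after the last state in $\mathcal F_{j-1}$. By maximal coupling, there is an $\mathcal F_j$-measurable *ideal block* with three properties: it has the stationary block law, it is independent of $\mathcal F_{j-1}$, and it differs from block $j$ with probability at most $T^{-4}$. All ideal blocks thus equal the real ones outside an event of probability at most $T^{-3}$, which is negligible by Step 1.

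From here on, $J,J',U,W$ are computed from the ideal blocks. The rewards remain those of the real process.

Let $\mathcal H_0=\mathcal F_0$. For $k\ge1$, let $\mathcal H_k=\mathcal F_j$, where $j$ is the last block of $G_k$. For rare $s$, define

$$e_{s,k}=\frac1n\sum_{t<n:\,s_t=s}\big(\mathrm{clip}_{s,N_s+k}(\tilde r_t)-r_t\big)$$

if $k=0$ or if $s$ has at least $N_s+k$ real visits by the end of $G_k$. Set $e_{s,k}=0$ otherwise. Then $|e_{s,k}|\le X_{s,k}$. **By causality, $e_{s,k}$ is $\mathcal H_k$-measurable.**

When the coupling succeeds, $S_{rare}$ equals

$$S^\circ=\sum_{k=0}^L\sum_{s\text{ rare}}\psi_sW_{s,k}e_{s,k}.$$

**Step 5. A fluctuation bound.** Let $p_s$ be the probability that an ideal block contains $s$. Then $Bp_s\le B\ell\pi(s)\le n\pi(s)$.

Suppose each $f_s\in[-\Gamma,\Gamma]$ depends on a collection of ideal blocks only through which of them contain $s$. Resampling one block changes at most $2\ell$ of the $f_s$. It changes a given $f_s$ with probability at most $2p_s$. By (F4) and Cauchy–Schwarz, for fixed vectors $a_s$,

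$$\mathbb E\Big\|\sum_sa_s(f_s-\mathbb Ef_s)\Big\|^2\le8\ell\Gamma^2\sum_sn\pi(s)\|a_s\|^2.\tag{7}$$

We will apply (7) conditionally, with $\|a_s\|$ bounded by a multiple of $X_{s,k}\mathbf 1\{s\text{ rare}\}$. For rare $s$, Lemma 1 and $\rho^2\le\epsilon\bar r^2$ give

$$\mathbb E[X_{s,k}^2|\mathbf s]\le CL^2\epsilon\bar r^2/n^2.$$

By (F1), $\operatorname{Var}N_s\le C\tau n\pi(s)$. Applying Chebyshev's inequality when $n\pi(s)\ge2L$ shows that, for every $s$,

$$n\pi(s)\,\mathbb P(N_s\le L)\le\min\{n\pi(s),\,C\tau L\}.$$

There are also at most $\min\{m,n\}$ rare states. Therefore, for each $k$,

$$\mathbb E\sum_{s\text{ rare}}\big(1+\ell\Gamma^2n\pi(s)\big)X_{s,k}^2\le C\Delta^2,\qquad\Delta^2:=\tau^2L^4\Gamma^2\epsilon\bar r^2\,\frac{\min\{m,n\}}{n^2}.\tag{8}$$

**Step 6. Passing to nonnegative weights.** Let $q_{s,k}=1-\mathbb EU_{s,k}$, so that $q_{s,L+1}=1$. The group $G_{k+1}$ and all primed groups come after $G_k$. By independence and Lemma 2,

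$$\bar W_{s,k}:=\mathbb E[W_{s,k}|\mathcal H_k]=q_{s,k+1}\prod_{j\le k}\mathbb E[U_{s,j}|J_{s,j}]\ \ge0.$$

Apply (7) conditionally on $\mathcal H_k$ with $a_s=\psi_se_{s,k}$, and then use (8). This shows that replacing every $W_{s,k}$ by $\bar W_{s,k}$ changes $S^\circ$ by at most $CL\Delta/\omega$ in $L^2$.

The new weights are nonnegative. The resulting vector therefore has norm at most $\mathcal N_1(Y')+\mathcal N_u(Y'')$, where for rare $s$,

$$Y'_s=\sum_k\bar W_{s,k}X'_s,\qquad Y''_s=\sum_k\bar W_{s,k}X''_{s,k},$$

and all other coordinates are zero.

Let $w_{s,k}=\mathbb E\bar W_{s,k}=q_{s,k+1}\prod_{j\le k}(1-q_{s,j})$. These numbers are nonnegative and sum to one over $k$. Define $y',y''$ from $Y',Y''$ by two replacements:

1. Replace $\bar W_{s,k}$ by $w_{s,k}$.
2. Replace each envelope by its conditional mean given $\mathbf s$.

For each $k$, the first replacement is controlled by (7), conditionally on $\mathcal F_0$. The second subtracts terms that are independent across states and centered, given $\mathbf s$. In $\mathcal N_z$, bound the operator norm by the Frobenius norm, and note that $\eta_z$ and $\eta_z^{-1}\|\psi_s\psi_s^\top\|_F$ are at most $1/\omega$. By (8), both $\mathcal N_1(Y'-y')$ and $\mathcal N_u(Y''-y'')$ have $L^2$ norm at most $CL\Delta/\omega$. Hence

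$$\|S^\circ\mathbf 1_{\mathcal G}\|_{L^2}\le\big\|\big(\mathcal N_1(y')+\mathcal N_u(y'')\big)\mathbf 1_{\mathcal G}\big\|_{L^2}+CL\Delta/\omega.\tag{9}$$

**Step 7. The remaining bias.** By (4) and (5), $\mathcal N_1(y')\le C\rho\sqrt\epsilon$ on $\mathcal G$.

For $k<L$, Lemma 2 gives $w_{s,k}\le q_{s,k+1}\le32(k+1)^4/(LBp_s)$. Also $\sum_k(k+1)^4e^{-ck}\le C$ and $e^{-cL}\le C/L$. So (4) yields $y''_s\le C\epsilon\bar r\,x_s$, where now

$$x_s=\frac{\mathbf 1\{N_s\ge1\}}n\min\Big\{1,\ \frac1L+\frac1{LBp_s}\Big\}\le\frac{N_s}n.$$

Cover the times $t<n$ by $\lceil n/\ell\rceil$ consecutive windows of length $\ell$. Let $\Xi_i\in[0,\ell]$ be the sum of $\min\{1,1/(LBp_s)\}$ over the distinct states in window $i$, and let $\Xi=\sum_i\Xi_i$. Then

$$\sum_sx_s\le\min\Big\{1,\ \frac m{nL}+\frac\Xi n\Big\}.$$

A window contains $s$ with probability $p_s$. Hence $\mu:=\mathbb E\Xi\le\lceil n/\ell\rceil m/(LB)\le Cm/L$.

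For $|i-j|\le1$ we have $\mathbb E[\Xi_i\Xi_j]\le\ell\,\mathbb E\Xi_i$. For $j\ge i+2$, (F1) gives $\mathbb E[\Xi_i\Xi_j]\le\mathbb E\Xi_i\,(\mathbb E\Xi_j+\ell T^{-4})$. Thus $\mathbb E\Xi^2\le\mu^2+4\ell\mu$, and so

$$\Big\|\sum_sx_s\Big\|_{L^2}\le Cu+2\ell/n.$$

Substitute this into (5) and (9), and use $\epsilon\bar r\ell/n\le C\Delta$. We obtain

$$\mathbb E\big[\|S^\circ\|^2\mathbf 1_{\mathcal G}\big]\le C\big[\epsilon\rho^2+\epsilon^2\bar r^2\Psi(u)+L^2\Delta^2/\omega^2\big].\tag{10}$$

To bound the last term, note that $\min\{m,n\}/n\le(L+1)u$, $(\tau/\omega)^2\le T^{0.4}$, $\Gamma^2\le CT^{0.08}$ and $L^7\le CT^{0.02}$. Therefore

$$\frac{L^2\Delta^2}{\omega^2}\le C\bar r^2\frac{\epsilon u}{\sqrt T}\le C\bar r^2\Big(\epsilon^2u^2+\frac1T\Big).$$

Finally, $u^2\le\Psi(u)\le C\Psi(m/(T\log T))$. Combining (2), (3), (6) and (10) proves part (b). ∎

## Appendix D: Proof of the Lower Bound in Theorem 3

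We first treat independent samples.

**Lemma 3.** *Consider $N\ge2$ i.i.d. draws from an unknown law $p$ on at most $M+1$ states. Rewards are deterministic, lie in $\{0,\bar r\}$, and are contaminated with probability $\epsilon$. Let $v=\min\{1,M/(N\log N)\}$ for static adversaries, and $v=\min\{1,M/N\}$ for clairvoyant ones. There is a universal $C_1$ with the following property. If $\epsilon^2v^2N\ge C_1$, then under some prior on instances and adversaries, every estimator of $\sum_ip_iR_i$ has mean-square error at least $c\epsilon^2\bar r^2v^2$.*

*Proof.* Take $\bar r=1$. The hypothesis forces $N\ge C_1$, so $N$ is large.

Give state $0$ the rate $\lambda_0=2N$ and reward $0$. For $1\le i\le M'$, where $M'\le M$, draw the rate $\lambda_i$, the reward $R_i$ and the attack rule i.i.d. from one of two priors, labeled $\pm$. Put

$$\Lambda=\sum_{i\ge0}\lambda_i,\qquad p_i=\lambda_i/\Lambda,\qquad G=\sum_i\lambda_iR_i.$$

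The target is $G/\Lambda$.

Suppose first that the sample size is Poisson($\Lambda$). Given the rates, the visit counts are then independent Poisson($\lambda_i$) variables. Our attacks do not depend on the order of the sample, so the counts of zeros and ones at each state are sufficient statistics. Writing $\mu=M'\mathbb E\lambda_1$, we construct priors with three properties:

1. The rates have the same law under both priors, $\lambda_1\le\log N$, and $cvN\le\mu\le N$.
2. $\mathbb E_\pm G\le\epsilon\mu$ and $\mathbb E_+G-\mathbb E_-G\ge\epsilon\mu/9$.
3. The two laws of the Poissonized data are within $1/4$ in total variation.

*These properties suffice.* We have $\operatorname{Var}G\le\epsilon\mu\log N$, $\operatorname{Var}\Lambda\le N\log N$, and $\epsilon\mu\ge c\sqrt N$. By Chebyshev's inequality, with probability at least $0.9$ under either prior,

$$\Big|\frac G\Lambda-\frac{\mathbb E_\pm G}{\mathbb E\Lambda}\Big|\le\frac{\epsilon\mu}{40\,\mathbb E\Lambda}.$$

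The two centers are at least $\epsilon\mu/(9\mathbb E\Lambda)$ apart, and $\mathbb E\Lambda\le3N$. The Poisson sample contains at least $N$ draws, except with probability at most $2/N$.

Apply any estimator to the first $N$ draws and select the nearer center. By property 3, the two error probabilities of this test sum to at least $3/4$. So under the equal mixture of the priors, the estimator errs by at least $c\epsilon\mu/N$ with probability at least $c$. With a fixed sample size, a clairvoyant adversary implements its rule by privately simulating the Poisson size, the unobserved draws and their corruption coins. This gives the lemma.

*Static construction.* Let $d=\lceil3\log N\rceil$. Let $z_0,\dots,z_d$ be the extremal points of $\mathsf T_d$, mapped affinely to $[1/(20d),\,d/20]$. Let $\alpha_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial for these nodes. Then

$$\sum_j\alpha_j=1,\qquad\sum_j\alpha_jz_j^i=0\quad(1\le i\le d).$$

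The signs of the $\alpha_j$ alternate. Interpolating the rescaled $\mathsf T_d$ therefore gives

$$\|\alpha\|_1=\mathsf T_d\Big(\frac{d^2+1}{d^2-1}\Big)\le\Big(\frac{d+1}{d-1}\Big)^d\le9.$$

Let $\mathbb P(\lambda_1=z_j)=|\alpha_j|/(z_jD)$, where $D$ is the normalizing constant. Then $\mathbb E\lambda_1=\|\alpha\|_1/D$, which lies in $[1/(20d),d/20]$. Taking $M'=\min\{M,\lfloor N/\mathbb E\lambda_1\rfloor\}$ gives property 1.

Call a state *honest* if its reward is drawn once from Bernoulli($\epsilon$) and is never altered. Call it *attacked* if its reward is $0$ and the adversary reports $1$ at each corrupted visit. Under prior $\pm$, a state of rate $z_j$ is honest if $\pm\alpha_j>0$ and attacked otherwise. Then

$$\mathbb E_+G-\mathbb E_-G=\epsilon M'/D=\epsilon\mu/\|\alpha\|_1,$$

and property 2 follows.

Given zero visits or one visit, honest and attacked states produce the same law. The total variation distance for one state is therefore at most

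$$\frac1D\sum_{k\ge2}\Big|\sum_j\alpha_je^{-z_j}\frac{z_j^{k-1}}{k!}\Big|\le\frac{\|\alpha\|_1}D\sum_{i>d}\frac{(d/10)^i}{i!}\le e^{-d}\,\mathbb E\lambda_1.$$

For the first inequality, expand the exponential and cancel the powers $1,\dots,d$. Summing over states gives at most $\mu e^{-d}\le N^{-2}$, which is property 3.

*Clairvoyant construction.* Let $M'=\min\{M,N\}$. Let $\lambda_1=1$ with probability $3/4$, and $\lambda_1=\epsilon$ otherwise.

Under prior $+$, exactly the states of rate $\epsilon$ have reward $1$, and there is no attack. Under prior $-$, all rewards are $0$. The adversary considers each state of rate $1$ whose visits are all corrupted. Independently with probability $e^{1-\epsilon}/3$, it reports $1$ at all visits to that state. It reports $0$ in every other case.

Under both priors, the visit count has the same law, and all rewards observed at a state agree. The probability of seeing exactly $k\ge1$ visits, all with reward $1$, is $e^{-\epsilon}\epsilon^k/(4\,k!)$ under both. So the data have identical laws. Finally, $\mu\in[3M'/4,M']$, $\mathbb E_+G=\epsilon M'/4$ and $\mathbb E_-G=0$. Properties 1–3 hold. ∎

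**Proof of Theorem 3.**

**Step 1. Construction of the instances.** Partition the states into clusters $1,\dots,K$ of stationary masses $w_j\ge\omega$, and a possibly empty cluster $0$. Set $\phi=\sqrt{\omega/w_j}\,e_j$ on cluster $j\ge1$, where $e_j$ is the $j$-th unit vector. On cluster $0$, features and rewards are zero. Then $\Sigma=\omega I$.

Let $a=2/\tau\le1-\gamma$ and

$$P=(1-a)P_0+a\mathbf 1\pi^\top,$$

where $P_0$ preserves $\pi$ and never changes the cluster. Then $d_{mix}(\tau)\le(1-a)^\tau\le1/4$.

Let $\bar R_j$ be the mean reward in cluster $j$, let $v_j=\sqrt{\omega/w_j}\,\theta_j^*$, and let $\bar v=\sum_{j\ge1}w_jv_j$. The fixed-point equation reads

$$\bar R_j=(1-\gamma)v_j+\gamma a(v_j-\bar v),\qquad j\ge1.\tag{11}$$

It implies $|v_j|\le\bar r/(1-\gamma)$. We have $\delta(s)=R(s)-\bar R_j$ on cluster $j\ge1$ and $\delta(s)=\gamma a\bar v$ on cluster $0$, so $|\delta|\le2\bar r$. The conditional variance of $V^*(s_1)$ is at most $4a\bar r^2/(1-\gamma)^2\le2\tau\bar r^2$. These instances therefore satisfy the condition with $\nu^2=6\tau\bar r^2$.

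Applying the linear map (11) to any estimate $\hat\theta$ gives estimates $\hat R_j$ with

$$\mathcal L:=\sum_{j\ge1}w_j(\hat R_j-\bar R_j)^2\le4\omega(1-\gamma)^2\|\hat\theta-\theta^*\|^2.$$

It now suffices to bound the minimax value of $\mathbb E\mathcal L$ from below by each bracketed term of $\mathcal E$ separately.

**Step 2. The statistical term.** Take $w_j=1/K$, $P_0=I$, no attack, and $z\in\{\pm1\}^K$.

First let each cluster be one state, whose reward is Gaussian with mean $\alpha\rho z_j$ and variance $\rho^2$. With $\alpha^2=K/(4T)$, neighboring instances have KL divergence $2\alpha^2T/K=1/2$. By (F5), the risk is at least $cK\rho^2/T$.

Next let cluster $j$ have two states, with deterministic rewards $\pm\bar r$ and masses $(1\pm\alpha z_j)/(2K)$. Take $\alpha^2=K\tau/(18T)$. Neighboring stationary laws have divergence at most $3\alpha^2/K$. By the chain rule and convexity, the trajectories have divergence at most $(1+aT)\,3\alpha^2/K\le1/2$. Since $\bar R_j=\alpha\bar rz_j$, (F5) gives a risk of at least $cK\tau\bar r^2/T$.

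**Step 3. The term $\epsilon\rho^2$.** This is the standard two-point argument, also used by Maity and Mitra (2025a). Take $K$ singleton clusters of mass $1/K$. In one instance, all rewards are $0$ and the adversary reports $\rho/\sqrt\epsilon$. In the other there is no attack, and each reward is $\rho/\sqrt\epsilon$ with probability $\epsilon$ and $0$ otherwise. The data have the same law, and the means differ by $\rho\sqrt\epsilon\le\bar r$. The risk is at least $\epsilon\rho^2/4$.

**Step 4. The term $\epsilon^2\bar r^2\Psi$.** Let $u=\min\{1,m/(T\log T)\}$ in the static case, and $u=\min\{1,m/T\}$ in the clairvoyant case.

Give cluster $1$ mass $w=\max\{u/2,\omega\}\le1/2$. Let clusters $2,\dots,K$ be singletons with mass $\omega$ and reward $0$, and let a singleton cluster $0$ carry the remaining mass. Cluster $1$ may then contain $M+1=m-K$ states, and $M\ge m/2$. Let $P_0$ resample the state from $\pi$ conditioned on the current cluster.

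The law of the cluster sequence does not depend on the distribution or the rewards within cluster $1$. Given that sequence, the visits to cluster $1$ are i.i.d. By Markov's inequality, with probability at least $1/2$ there are at most $N=\lceil4wT\rceil\le5wT$ of them. On this event the data can be generated from $N$ observations of the type in Lemma 3. A clairvoyant adversary simulates the unused observations privately.

The quantity $v$ in Lemma 3 satisfies $v\ge cu/w$. Therefore

$$wv^2\ge cu^2/w\ge c\Psi(u).$$

If $\epsilon^2v^2N\ge C_1$, Lemma 3 gives a risk of at least $cw\epsilon^2\bar r^2v^2\ge c\epsilon^2\bar r^2\Psi(u)$. Otherwise $\epsilon^2\bar r^2\Psi(u)\le C\bar r^2w/N\le C\bar r^2/T$, and Step 2 already gives the required bound. ∎
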